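# One Quantile Head Is Not Enough: Linear Critics for Dynamic CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference learning with linear features converges at every discount factor. We ask whether this remains true for the dynamic CVaR critic of Luo and Delage (2026), which pairs a value head with a quantile head. For every discount factor $\gamma$ and risk level $\alpha$, we give an on-policy problem with three shared features on which its iterates are almost surely unbounded. Even when the features represent both true functions exactly, the critic can have an attracting false fixed point, which remains a fixed point under every joint VaR–CVaR loss of Fissler and Ziegel. We then replace the quantile head by finitely many reweighted copies, whose number does not depend on the state space. For every $\gamma<\sqrt\alpha$ and every feature space, the resulting critic converges, satisfies an approximation bound, and is exact when the features are. The threshold $\sqrt\alpha$ cannot be improved, even with exact conditional quantiles.

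## 1 Introduction

Dynamic risk measures assess risk one transition at a time, so they admit a Bellman equation and can be learned by bootstrapping (Ruszczyński, 2010). For conditional value-at-risk (CVaR), a single transition does not give an unbiased backup. Luo and Delage (2026) therefore use a critic with two heads. The first learns the value-at-risk (VaR) of the Bellman target, and the second regresses on a CVaR target built from the first. They prove convergence for tabular heads, assuming bounded iterates. Their larger experiments use function approximation, and there performance deteriorates at small risk levels.

In the risk-neutral case, on-policy sampling makes linear approximation safe (Tsitsiklis and Van Roy, 1997). *At which discount factors is it safe for the two-head critic?* There are two obstacles. 1) CVaR reweights transitions, so the Bellman operator may expand the on-policy norm. This is known, and a small discount factor compensates for it (Tamar et al., 2014; Köse and Ruszczyński, 2021). 2) The heads minimize different losses. An error that is negligible for quantile regression may dominate the least-squares regression that follows. Analyses that assume accurate one-step risk estimates do not encounter this obstacle.

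First, we show that no discount factor compensates for the second obstacle, and that changing the joint loss does not remove it. Next, we find the thresholds when only one head is approximated. Finally, we construct a critic with several quantile heads that has the same threshold as an exact quantile oracle. Table 1 collects the results. We know of no earlier linear critic for dynamic CVaR with such a guarantee that needs neither a model, accurate state-wise risk estimates, nor a completeness assumption.

| Value head | Quantile head | Threshold on $\gamma$ | Reference |
|---|---|---|---|
| tabular | tabular | $1$ | Ruszczyński (2010) |
| linear | tabular | $\sqrt\alpha$ | Proposition 3.3 |
| tabular | linear | $\alpha$ | Proposition 3.3 |
| linear | linear, same features | $0$ | Theorems 3.1, 3.2 |
| linear | several linear heads, same features | $\sqrt\alpha$ | Theorem 3.5 |

*Table 1: Each design is safe below its threshold and unsafe above it, in the sense of Sec. 2.2.*

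## 2 Preliminary

### 2.1 Dynamic CVaR

Fix a policy $\pi$ and $\alpha,\gamma\in(0,1)$, and let $\kappa:=\min(\alpha,1-\alpha)$. We write $x=(s,a)\in\mathcal X$ for a state-action pair and $z^\pm:=\max(\pm z,0)$. A tilde indicates a random variable.

**Assumption 2.1.** 1) $\mathcal X$ is finite, and the chain induced by $\pi$ is irreducible with stationary law $\mu$. 2) Transitions $(\tilde x,\tilde r,\tilde x')$ are drawn with $\tilde x\sim\mu$, so that $\tilde x'\sim\mu$ as well. 3) The reward lies in $[0,1]$ and has a bounded density given $(\tilde x,\tilde x')$.

This assumption holds throughout, including in all counterexamples. Inside expectations, functions on $\mathcal X$ are evaluated at $\tilde x$ unless another argument is shown. The $L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

The quantile loss $l_\alpha(z):=(\alpha-\mathbb I\{z<0\})z$ satisfies $\kappa|z|\le l_\alpha(z)\le|z|$. Define
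$$Z(q,y):=q-\tfrac1\alpha(q-y)^+=y-\tfrac1\alpha l_\alpha(y-q)=\min_{0\le\xi\le1/\alpha}\{q+\xi(y-q)\}.\tag{1}$$
This function is nondecreasing in $y$ and $1/\alpha$-Lipschitz in each argument. With $\tilde y_Q:=\tilde r+\gamma Q(\tilde x')$, the Bellman operator is
$$\mathcal T^\pi Q(x):=\mathrm{CVaR}_\alpha[\tilde y_Q\mid x]=\max_{q\in\mathbb R}\mathbb E[Z(q,\tilde y_Q)\mid x],\tag{2}$$
and the maximizers are the conditional $\alpha$-quantiles (Rockafellar and Uryasev, 2000). It is a $\gamma$-contraction in the sup-norm. Let $Q^\pi$ be its fixed point, $\tilde y^\pi:=\tilde y_{Q^\pi}$, and $q^\pi(x):=\mathrm{VaR}_\alpha[\tilde y^\pi\mid x]$.

### 2.2 The Two-Head Critic

The value head $Q=\phi^\top w$ ranges over a $d$-dimensional space $\mathcal F$, with $\Sigma:=\mathbb E[\phi\phi^\top]\succ0$. The quantile head $q=\psi^\top v$ ranges over a space $\mathcal G$. A head is *tabular* if its space is $\mathbb R^{\mathcal X}$. Given independent transitions and $y_t=r_t+\gamma Q_t(x_t')$, the update of Luo and Delage (2026) becomes
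$$\begin{aligned}v_{t+1}&=v_t+\zeta^q_t\big(\alpha-\mathbb I\{y_t<q_t(x_t)\}\big)\psi(x_t),\\ w_{t+1}&=w_t+\zeta^Q_t\big(Z(q_t(x_t),y_t)-Q_t(x_t)\big)\phi(x_t).\end{aligned}\tag{3}$$
We call deterministic positive learning rates *two-time-scale* if both sequences have infinite sum and finite sum of squares, and $\zeta^Q_t/\zeta^q_t\to0$.

Their algorithm also uses a target network with a soft update parameter $\tau\in(0,1]$. If both heads are fitted exactly to the frozen target, the target network follows the *fitted iteration*
$$Q_{k+1}=(1-\tau)Q_k+\tau\,TQ_k,\qquad TQ:=\Pi Z(q_Q,\tilde y_Q),\qquad q_Q\in\arg\min_{q\in\mathcal G}\mathbb E[l_\alpha(\tilde y_Q-q)].\tag{4}$$
Here $\Pi$ is the orthogonal projection onto $\mathcal F$, and any minimizer may be used. The fixed points of $T$ correspond to the equilibria of the mean update in Eq. 3.

An instance is *realizable* if $Q^\pi\in\mathcal F$ and $q^\pi\in\mathcal G$. A design is *safe* at $(\alpha,\gamma)$ if its fitted iteration converges to $Q^\pi$ from every start on every realizable instance. All statements below hold for every $\tau\in(0,1]$.

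## 3 Method

We first identify what fails with one quantile head. The repair is then designed to remove that failure.

### 3.1 A Single Quantile Head

**Theorem 3.1.** *For every $\alpha,\gamma\in(0,1)$ there are an eight-state chain and three features $\phi=\psi$, one of them constant, with the following properties.*

1. *For one reward law, the instance is realizable and Eq. 4 diverges geometrically from $Q_0=0$.*
2. *For every $\theta\in(0,1/4]$ there is a reward law for which $Q^\pi$ and $q^\pi$ are within $\theta/(1-\gamma)$ of $\mathcal F$ in sup-norm, but $T$ has no fixed point. For every initialization and all two-time-scale learning rates, Eq. 3 then satisfies $\sup_t\|Q_t\|=\infty$ almost surely.*

Two obvious remedies are to clip the heads to $[0,1/(1-\gamma)]$ and to change the loss. The gradient of each joint loss of Fissler and Ziegel (2016) multiplies the two errors in Eq. 3 by factors depending on $(q,Q)$. With shared features, its equilibrium equation therefore has the form
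$$\mathbb E\left[M(q,Q)\begin{pmatrix}\alpha-\mathbb I\{\tilde y_Q<q\}\\ Z(q,\tilde y_Q)-Q\end{pmatrix}\phi^\top\right]=0\tag{5}$$
for some $M:\mathbb R^2\to\mathbb R^{2\times2}$. One instance defeats both remedies.

**Theorem 3.2.** *For the same chain and features, there are a realizable reward law with nonconstant $Q^\pi$ and constant functions $\bar q,\bar Q$ such that:*

1. *Eq. 4 converges to $\bar Q$ from an open set of starts that contains all constant functions. From $Q_0=0$, both heads always stay in $[0,1/(1-\gamma)]$.*
2. *$(\bar q,\bar Q)$ solves Eq. 5 for every $M$.*

Failure at arbitrarily small $\gamma$ requires approximation in both heads.

**Proposition 3.3.**

1. *A linear value head with a tabular quantile head is safe if $\gamma<\sqrt\alpha$ and unsafe if $\gamma>\sqrt\alpha$.*
2. *A tabular value head with a linear quantile head is safe if $\gamma<\alpha$ and unsafe if $\gamma>\alpha$. For $\gamma<\alpha$, every instance satisfies*
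$$\limsup_k\mathbb E|Q_k-Q^\pi|\le\frac{\min_{q\in\mathcal G}\mathbb E|q-q^\pi|}{\alpha-\gamma}.$$

Appendices A.2–A.4 contain the proofs. The failure has the following source. By Eq. 1, quantile regression maximizes $\mathbb E[Z]$, so this one average is stable under changes of the target. The value head uses all the averages $\mathbb E[\phi_iZ]$. In general the quantile head does not maximize these, and they can react arbitrarily strongly to the target.

### 3.2 Splitting the Quantile Head

We now arrange that every average used by the value head is maximized by its own quantile head. All heads use the features $\phi$.

A *splitting* consists of weights $\omega_j:\mathcal X\to[0,\infty)$ and vectors $u_j\in\mathbb R^d$, $j=1,\dots,J$, such that $\phi(x)=\sum_j\omega_j(x)u_j$. Define
$$R_j(\tilde y):=\max_{q\in\mathcal F}\mathbb E[\omega_jZ(q,\tilde y)],\qquad S(\tilde y):=\phi^\top\Sigma^{-1}\sum_ju_jR_j(\tilde y).\tag{6}$$
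Computing $R_j$ is a quantile regression with sample weights $\omega_j$. The *split critic* replaces $TQ$ by $S(\tilde y_Q)$ in Eq. 4.

We say that a splitting has *overlap at most $\chi$* if there are $\ell_j\in\mathcal F$, positive wherever $\omega_j>0$, such that
$$\sum_{j:\,\omega_j(x)>0}\frac{\omega_j(x)}{\ell_j(x)}\le1\quad\forall x,\qquad\sum_j\mathbb E[\omega_j\ell_j]\,u_ju_j^\top\preceq\chi\Sigma.\tag{7}$$
The functions $\ell_j$ appear only in the analysis.

**Lemma 3.4.**

1. *Suppose that at most $m$ features are nonzero at each $x$, and that $\Sigma\succeq\lambda\,\mathrm{diag}(\Sigma)$ with $\lambda>0$. The $2d$ weights $\phi_i^\pm$, paired with the signed coordinate vectors, form a splitting with overlap at most $m/\lambda$.*
2. *If $\Sigma=I$ and $0<\epsilon\le1/4$, there is a splitting with $J\le(6/\epsilon)^d$ and overlap at most $1+3\epsilon$.*

**Theorem 3.5.** *For a splitting with overlap at most $\chi$, let*
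$$L:=\min\Big\{\sqrt{\chi/\alpha},\ 1+\sqrt{\chi(1-\alpha)/\alpha}\Big\}.$$

1. *The map $S$ is $L$-Lipschitz in $L^2$. If $\gamma L<1$, the split critic converges geometrically from every start to a unique $Q_\infty$, and*
$$\|Q_\infty-Q^\pi\|\le\frac{\|Q^\pi-\Pi Q^\pi\|+\frac{\sqrt\chi}{\alpha}\|q^\pi-\Pi q^\pi\|}{1-\gamma L}.\tag{8}$$
2. *If $\gamma<\sqrt\alpha$, every $d$-dimensional feature space has a basis and a splitting with $\gamma L<1$ and $J\le(6/\epsilon)^d$, where $\epsilon=\frac14\min\{1,\alpha/\gamma^2-1\}$.*
3. *If $\gamma>\sqrt\alpha$, there are a realizable instance with $d=2$ and a start from which the split critic diverges for every splitting.*

The proofs are in Appendices A.5 and A.6. The key step is that the dual variable $\tilde\xi_j\in[0,1/\alpha]$ of head $j$ satisfies $\mathbb E[\omega_j\ell_j\tilde\xi_j]=\mathbb E[\omega_j\ell_j]$, even when the quantile model is wrong. This identity takes the place of $\mathbb E[\tilde\xi\mid x]=1$, which in general requires a tabular head.

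Few heads suffice in several cases. Features with disjoint supports have $\chi=1$, so $2d$ heads reach the threshold $\sqrt\alpha$. Arbitrary orthogonal features have $\chi\le d$, so $2d$ heads suffice when $\gamma<\sqrt{\alpha/d}$. They also suffice at any $\gamma<1$ once $(1-\alpha)/\alpha<(1-\gamma)^2/(d\gamma^2)$. The risk-neutral range of discount factors is thus recovered as $\alpha\to1$, whereas with one head the threshold is zero for every $\alpha<1$.

### 3.3 Critic Algorithm

Algorithm 1 implements Eq. 6 from single transitions. It takes the splitting and the feature covariance $\Sigma$ as inputs, and uses no projection or clipping.

> **Algorithm 1: Split critic for dynamic CVaR**
>
> **Input:** splitting $(\omega_j,u_j)_{j\le J}$, matrix $\Sigma$, epoch length $N$, initial $Q_0\in\mathcal F$.
>
> For $k=0,1,\dots$:
> 1. Set $v_j=0$ and $\hat R_j=0$ for all $j$. Set $\zeta=(1+\|Q_k\|)/\sqrt N$.
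> 2. Repeat $N$ times: draw an independent $(x,r,x')$, set $y=r+\gamma Q_k(x')$, and for each $j$ perform, in this order,
>    - $\hat R_j\leftarrow\hat R_j+\omega_j(x)Z(\phi(x)^\top v_j,y)/N$;
>    - $v_j\leftarrow v_j+\zeta\,\omega_j(x)\big(\alpha-\mathbb I\{y<\phi(x)^\top v_j\}\big)\phi(x)$.
> 3. Set $Q_{k+1}=\phi^\top\Sigma^{-1}\sum_ju_j\hat R_j$.

**Proposition 3.6.** *There is a constant $C$, depending only on $\alpha,\mu,\phi$ and the splitting, such that if $\beta:=\gamma L+C/\sqrt N<1$, then*
$$\mathbb E\|Q_k-Q_\infty\|\le\beta^k\|Q_0-Q_\infty\|+\frac{C(1+\|Q_\infty\|)}{(1-\beta)\sqrt N}.$$

For a fixed instance with $\gamma L<1$, expected error $\delta$ therefore costs $O(\delta^{-2}\log(1/\delta))$ transitions. The proof is in Appendix A.7.

### 3.4 Related Work

The closest results are those of Tamar et al. (2014) and Köse and Ruszczyński (2021), who prove contraction of projected robust and risk-averse Bellman operators. For CVaR, the condition of the former is $\gamma<\alpha$. The latter obtain square-root dependence on the distortion of the transition law, and the sufficiency half of Proposition 3.3(1) is essentially their argument. Both take the one-step risk, or a suitable estimate of it, as available at each sampled state. Theorem 3.5 reaches the optimal threshold using only linear heads on the value features.

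Huang and Haskell (2021) analyze tabular risk-aware Q-learning with inner and outer loops. Coache et al. (2023) train neural VaR and CVaR heads with a joint loss. Bruns-Smith and Zhou (2023) and Bennett et al. (2024) analyze fitted iterations similar to Eq. 4, under completeness conditions and accuracy conditions on the quantile estimates along the iteration. Theorem 3.1 shows that, for Eq. 4, realizability and on-policy data cannot replace such conditions. That an expansive regression step can destabilize value iteration goes back to Gordon (1995).

The regression defining $T$ is the two-step expected shortfall regression of Barendse (2020) and He et al. (2023). Dorn and Guo (2023) use the balancing constraints of weighted quantile regression to obtain bounds that survive misspecification. Our proof of Theorem 3.5 uses the same duality to control a second moment. The rounding in Lemma 3.4(2) is the quantizer of Alistarh et al. (2017).

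## 4 Examples

The negative results use three domains, each with one action per state. They are analyzed mathematically, and no claim rests on simulation.

### 4.1 Hub

Fix $n\ge24/(\kappa\gamma)$. From the hub $O$, the chain moves to each of $A_\pm$ with probability $n^{-1}$, to each of $C_\pm$ with probability $n^{-5}$, and to $D$ with probability $2n^{-5}$. Otherwise it stays at $O$. The remaining transitions and the features $\phi=(1,f,g)$ are as follows.

| State | $O$ | $A_\pm$ | $B_\pm$ | $C_\pm$ | $D$ |
|---|---|---|---|---|---|
| next state | random | $B_\pm$ | $O$ | $O$ | $O$ |
| $\mu/\mu(O)$ | $1$ | $n^{-1}$ | $n^{-1}$ | $n^{-5}$ | $2n^{-5}$ |
| $f$ | $0$ | $0$ | $\pm1$ | $n^2$ | $-n^2$ |
| $g$ | $0$ | $\pm1$ | $0$ | $\pm n^3$ | $0$ |

The features are orthogonal, with $\|f\|^2=6\mu(O)/n$ and $\|g\|^2=2\mu(O)(1+n^2)/n$.

An error $b$ in the coefficient of $f$ shifts the targets at $A_\pm$ by $\pm\gamma b$. The quantile head follows by adding $\gamma bg$, because $A_\pm$ carry almost all of $\mathbb E|g|$. It is then wrong by about $\gamma|b|n^3$ at $C_\pm$, and $Z$ penalizes errors of either sign. Since $C_\pm$ carry a third of $\|f\|^2$, the value head acquires a new error of order $-\gamma n|b|$.

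### 4.2 Ladder and Trap

In both domains, rewards are uniform on $[0,1]$ and independent of the states. Hence $Q^\pi$ and $q^\pi$ are constant.

**Ladder.** The states are $0,\dots,K$. From $i$ the chain moves to $\min(i+1,K)$ with probability $\alpha$, and to $0$ otherwise. The value features are $1$ and $f(i)=\alpha^{-i/2}$.

**Trap.** The states are $0$ and $1$, with $P(1\mid0)=\epsilon^2$ and $P(0\mid1)=\epsilon$. The value head is tabular and the quantile head is a constant.

**Discussion.** The non-tabular CVaR experiments of Luo and Delage (2026) use $\gamma=0.99$ and $\alpha\le0.9$, so $\gamma>\sqrt\alpha$ in all of them. Our results suggest instability of the critic as one possible cause of the degradation they report. They do not establish this, since those experiments use neural networks and a changing policy.

## 5 Conclusion and Future Work

On-policy sampling does not make the two-head CVaR critic safe at any discount factor. The cause is that the value head uses averages that the quantile head does not optimize. Assigning one weighted quantile head to each average gives a contraction, up to the threshold $\sqrt\alpha$ that also limits an exact quantile oracle.

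**Limitations and future work.** The results concern evaluation of a fixed policy with linear features. Algorithm 1 assumes independent samples and a known feature covariance. Reaching $\sqrt\alpha$ for arbitrary features uses exponentially many heads in $d$. This is unavoidable for the criterion in Eq. 7 (Appendix A.5), but we have not shown it to be necessary for convergence. It remains open whether polynomially many heads can give a dimension-free threshold.

## A Derivations and Proofs

The letter $C$ denotes constants that may change from line to line.

### A.1 Weighted Quantile Regression

**Lemma A.1.** *For $\omega\ge0$ and bounded $\tilde y$, the function $v\mapsto\mathbb E[\omega l_\alpha(\tilde y-\phi^\top v)]$ has a minimizer with $|v|\le C\|\tilde y\|_\infty$, where $C$ depends only on $\alpha,\mu,\phi,\omega$.*

*Proof.* The function is invariant along $\{v:\omega\phi^\top v\equiv0\}$. On the orthogonal complement, $\mathbb E[\omega|\phi^\top v|]$ is a norm. Every $v$ with value at most that of $0$ satisfies $\kappa\mathbb E[\omega|\tilde y-\phi^\top v|]\le\mathbb E[\omega|\tilde y|]$. Hence $\mathbb E[\omega|\phi^\top v|]\le(1+1/\kappa)\mathbb E[\omega|\tilde y|]$, and compactness gives the claim. ∎

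### A.2 Proof of Theorem 3.1

Use Hub. Let $\eta=1/(8n^2)$, $\theta\in[0,1/4]$ and $\sigma\in(0,1/4]$. With an independent $\tilde u$ uniform on $[0,1]$, set
$$\tilde r=\tfrac12+\eta\big(f(\tilde x)-\gamma f(\tilde x')\big)-\theta\,\mathbb I\{\tilde x\in\{C_+,C_-\}\}+\sigma\tilde u\in[0,1].$$
For $\theta=0$, substitution in Eq. 2 gives
$$Q^\pi=\eta f+\frac{1+\alpha\sigma}{2(1-\gamma)},\qquad q^\pi=Q^\pi+\frac{\alpha\sigma}2,$$
so the instance is realizable. A positive $\theta$ changes each function by at most $\theta/(1-\gamma)$.

Write a general value head as $Q=a+(\eta+b)f+cg$.

**Lemma A.2.** *Suppose $q\in\mathcal F$ and every coordinate of $\mathbb E[\phi(\mathbb I\{\tilde y_Q<q\}-\alpha)]$ is at most $\mu(O)/n^2$ in absolute value. Then*
$$h:=\frac{\mathbb E[f\,(Z(q,\tilde y_Q)-Q)]}{\|f\|^2}\le-2|b|-\frac\theta{3n^2}+\frac{n\sigma}\alpha.\tag{9}$$

*Proof.* Write $q=\frac12+\gamma a+\eta f+s_0+s_1f+s_2g$. The residuals are as follows.

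| Transition | $q-\tilde y_Q$ |
|---|---|
| $O\to O$ | $s_0-\sigma\tilde u$ |
| from $A_\pm$ | $s_0\pm(s_2-\gamma b)-\sigma\tilde u$ |
| from $B_\pm$ | $s_0\pm s_1-\sigma\tilde u$ |
| from $C_\pm$ | $s_0+n^2s_1\pm n^3s_2+\theta-\sigma\tilde u$ |
| from $D$ | $s_0-n^2s_1-\sigma\tilde u$ |

Let $F$ be the distribution function of $\sigma\tilde u$, and divide the three coordinates in the hypothesis by $\mu(O)$.

**First**, we locate $q$. The constant coordinate differs from $F(s_0)-\alpha$ by at most the probability of leaving $O$ plus the relative mass of the other states. This is $6/n+8/n^5\le7/n$. Thus $|F(s_0)-\alpha|\le8/n<\kappa$, and $0<s_0<\sigma$.

The $f$-coordinate is within $4/n^3$ of $[F(s_0+s_1)-F(s_0-s_1)]/n$. If $|s_1|\ge\sigma$, the bracket is $\pm1$, contradicting the hypothesis. The same argument applies to the $g$-coordinate, where $C_\pm$ contribute at most $1/n^2$. Therefore
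$$|s_1|<\sigma,\qquad|s_2-\gamma b|<\sigma.$$

**Second**, we compute the drift. All states with $f\ne0$ lead to $O$. Orthogonality gives
$$\mathbb E[f(\tilde y_Q-Q)]/\|f\|^2=-b-\theta/(3n^2).$$
Let $\bar l(x):=\mathbb E[l_\alpha(\tilde y_Q-q)\mid x]\ge0$. For a common value of $\tilde u$, the residuals at $C_+$ and $C_-$ differ by $2n^3s_2$. Hence $\bar l(C_+)+\bar l(C_-)\ge2\kappa n^3|s_2|$. Also $\bar l(B_-)\le2\sigma$ and $\bar l(D)\le(1+n^2)\sigma$. It follows that
$$\begin{aligned}\frac{\mathbb E[f\bar l]}{\|f\|^2}&=\frac{\bar l(B_+)-\bar l(B_-)}6+\frac{\bar l(C_+)+\bar l(C_-)-2\bar l(D)}{6n^2}\\&\ge\frac{\kappa n}3(\gamma|b|-\sigma)-\sigma\ \ge\ 8|b|-n\sigma.\end{aligned}$$
The second expression for $Z$ in Eq. 1 now yields Eq. 9. ∎

The minimizer $q_Q$ satisfies the hypothesis by its first-order condition. By orthogonality, Eq. 4 gives $b_{k+1}=b_k+\tau h_k$.

**Part 1.** Take $\theta=0$ and $\sigma=\alpha\eta/n$. The start $Q_0=0$ has $b_0=-\eta$. Whenever $b\le-\eta$, Eq. 9 gives $h\le b$. Hence $b_k\le-\eta(1+\tau)^k$.

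**Part 2.** Take $\theta>0$ and $\sigma=\alpha\theta/(6n^3)$. Under the hypothesis of Lemma A.2,
$$h\le-\theta/(6n^2).\tag{10}$$
In particular, $T$ has no fixed point.

For Eq. 3, fix $B$ and let $\Omega_B:=\{\sup_t|w_t|\le B\}$. We show that this event is null. Put $\mathcal L(v,w):=\mathbb E[l_\alpha(\tilde y_{\phi^\top w}-\phi^\top v)]$. This function is convex in $v$ and Lipschitz in $w$. Its gradient in $v$ is bounded and, because the reward density is bounded, Lipschitz in $v$ uniformly in $w$. The first line of Eq. 3 is stochastic gradient descent on $\mathcal L$.

**First**, $v_t$ is bounded on $\Omega_B$. By coercivity, choose $R$ such that $\mathcal L(v,w)>\mathcal L(0,w)$ whenever $|v|\ge R$ and $|w|\le B$. Convexity gives $v^\top\nabla_v\mathcal L\ge0$ there. The function $\Psi(v):=((|v|-R)^+)^2$ has a Lipschitz gradient that is a nonnegative multiple of $v$. Until $|w_t|$ first exceeds $B$, therefore,
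$$\mathbb E[\Psi(v_{t+1})\mid\text{past}]\le\Psi(v_t)+C(\zeta^q_t)^2.$$
Supermartingale convergence, applied to the stopped process, proves the claim.

**Second**, $\nabla_t:=\nabla_v\mathcal L(v_t,w_t)\to0$ on $\Omega_B$. Let $E_t:=\mathcal L(v_t,w_t)-\min_v\mathcal L(v,w_t)$. Constants may now depend on the sample path. The iterates and the minimizers are bounded, so convexity gives $E_t\le C|\nabla_t|$. Smoothness gives
$$E_{t+1}\le E_t-\zeta^q_t|\nabla_t|^2+\zeta^q_tm_t+C(\zeta^q_t)^2+C\zeta^Q_t,$$
where $m_t$ is a bounded martingale difference. The tail sums $\delta_t:=\sum_{s\ge t}[\zeta^q_sm_s+C(\zeta^q_s)^2]$ tend to zero almost surely. With $E'_t:=E_t+\delta_t$ we obtain
$$E'_{t+1}\le E'_t-\zeta^q_t\big(E_t^2/C^2-o(1)\big).$$
Fix $\epsilon>0$. For large $t$, the sequence $E'_t$ decreases by at least a fixed multiple of $\zeta^q_t$ while it exceeds $\epsilon$. Otherwise it increases by at most $o(1)$. Since $\sum_t\zeta^q_t=\infty$, we get $\limsup_t E'_t\le\epsilon$. Thus $E_t\to0$, and smoothness gives $|\nabla_t|^2\le CE_t\to0$.

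**Third**, Eq. 10 now holds for all large $t$ on $\Omega_B$. The conditional mean of $b_{t+1}-b_t$ is then at most $-\zeta^Q_t\|f\|^2\theta/(6n^2)$. The martingale part of $b_t$ converges on $\Omega_B$, because its predictable quadratic variation is finite there. Hence $b_t\to-\infty$ almost surely on $\Omega_B$, which forces $\mathbb P(\Omega_B)=0$. Taking the union over integers $B$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

Use Hub again. We first construct bounded rewards and normalize them at the end. Set
$$W:=f+\frac\gamma{1+n^2}g,\qquad\tilde z:=\gamma W(\tilde x')-\frac\gamma2g(\tilde x),\qquad p:=\frac{12\alpha}{\gamma n}.$$
Then $2p<\kappa$. The table in Sec. 4.1 gives
$$\mathbb E[f\,(W-\gamma W(\tilde x'))]=\|f\|^2,\qquad\mathbb E[g\,(W-\gamma W(\tilde x'))]=0.\tag{11}$$
The variable $\tilde z$ equals $\pm\gamma/2$ at $A_\pm$, equals $\mp\gamma n^3/2$ at $C_\pm$, and vanishes at $B_\pm$ and $D$. At $O$, both $f(\tilde x')$ and $g(\tilde x')$ have conditional mean zero. So does $\tilde z$, and $|\tilde z|\le\gamma(n^2+n)$ there.

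**First**, we define the reward $\tilde r:=\tilde e-\tilde z$. Given $\tilde x=x$, the noise $\tilde e$ is independent of $\tilde x'$, and its distribution function $F_x$ satisfies $F_x(0)=\alpha$. On $I:=[-\gamma n^3,\gamma n^3]$, its law is as follows.

- At $A_\pm$, mass $2p/n$ is uniform on $[-\gamma/4,\gamma/4]$, and the rest of $I$ has no mass.
- At all other states, the density is $\varrho:=2p/(\gamma n^3)$ throughout $I$.

Because $2p<\kappa$, positive mass remains on both sides of $I$. Spread each remainder uniformly over a unit interval. Moving the left interval further left decreases the CVaR continuously and without bound. For a sufficiently large constant $H$, we can therefore arrange
$$\mathrm{CVaR}_\alpha[\tilde e\mid x]=W(x)-\tfrac\gamma2g(x)-H\qquad\forall x.$$
Substitution in Eq. 2 gives $Q^\pi=W-\frac H{1-\gamma}$ and $q^\pi=\frac\gamma2g-\frac{\gamma H}{1-\gamma}$. The instance is realizable, and $Q^\pi$ is not constant.

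**Second**, let $Q=a+bf+cg$, with $a$ arbitrary and $(b,c)$ small. We claim that $q_Q\equiv\gamma a$. The event $\tilde y_Q<\gamma a$ is the event
$$\tilde e<\tilde z-\gamma(bf+cg)(\tilde x').$$
At $A_\pm$, the right side lies inside an interval of zero density. Elsewhere it lies inside $I$, and at $O$ it has conditional mean zero. Consequently, $\mathbb P(\tilde y_Q<\gamma a\mid x)-\alpha$ equals $\pm p/n$ at $A_\pm$, equals $\mp p$ at $C_\pm$, and vanishes elsewhere.

This function is orthogonal to $1$ and $f$ by symmetry. It is orthogonal to $g$ because $n^{-1}(p/n)=n^{-5}n^3p$. The first-order condition for $q_Q$ therefore holds. The Hessian there is $\varrho\,\mathbb E[\phi\phi^\top\mathbb I\{\tilde x\notin\{A_+,A_-\}\}]\succ0$, so the minimizer is unique.

**Third**, we compute $TQ$. We have
$$Z(q_Q,\tilde y_Q)=\gamma a+Z\big(0,\tilde r+\gamma(bf+cg)(\tilde x')\big).$$
States with $f\ne0$ lead to $O$, and states with $g\ne0$ lead to states where $g=0$. The coordinates of $TQ$ in the basis $(1,f,g)$ thus have the form
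$$\big(\gamma a+\Gamma(b,c),\ b^*,\ \Lambda(b)\big),$$
where $b^*$ is a constant and $\Gamma,\Lambda$ are Lipschitz. For $b=c=0$, Eq. 1 gives
$$\mathbb E[Z(0,\tilde r)\mid x]=W(x)-\gamma\mathbb E[W(\tilde x')\mid x]-H-G(x),$$
where
$$G(x):=\frac1\alpha\mathbb E\Big[\int_0^{\tilde z}(F_x(s)-\alpha)\,ds\,\Big|\,x\Big].$$
Here $G(A_+)=G(A_-)$, $G(B_\pm)=G(D)=0$, and $G(C_\pm)=\varrho\gamma^2n^6/(8\alpha)=3n^2$. Hence $\mathbb E[gG]=0$ and $\mathbb E[fG]=6\mu(O)/n=\|f\|^2$. By Eq. 11, $b^*=0$ and $\Lambda(0)=0$.

In Eq. 4 we therefore have $b_{k+1}=(1-\tau)b_k$ and $c_{k+1}=(1-\tau)c_k+\tau\Lambda(b_k)$. If $(b_0,c_0)$ is small enough, these coordinates remain small and tend to zero. Then $a_k\to\bar Q:=\Gamma(0,0)/(1-\gamma)$, with quantile head $\bar q=\gamma\bar Q$. Both limiting heads are constant, so $M(\bar q,\bar Q)$ factors out of Eq. 5. The remaining expectation vanishes at a fixed point of $T$.

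Finally, apply an increasing affine map that sends the rewards into $[0,1]$. Since $1\in\mathcal F$, the heads and the iteration transform affinely, and constant heads stay constant. For a constant $Q$, we now have $q_Q=\mathrm{VaR}_\alpha[\tilde r]+\gamma Q$ and $TQ=\mathrm{CVaR}_\alpha[\tilde r]+\gamma Q$. Both heads thus stay in $[0,1/(1-\gamma)]$ from $Q_0=0$. ∎

### A.4 Proof of Proposition 3.3

**Part 1.** With a tabular quantile head, $T=\Pi\mathcal T^\pi$. The dual densities of CVaR satisfy $0\le\tilde\xi\le1/\alpha$ and $\mathbb E[\tilde\xi\mid x]=1$, so $\mathbb E[\tilde\xi^2\mid x]\le1/\alpha$. By Cauchy–Schwarz,
$$|\mathcal T^\pi Q(x)-\mathcal T^\pi Q'(x)|^2\le\frac{\gamma^2}\alpha\mathbb E[(Q-Q')^2(\tilde x')\mid x].$$
By stationarity, $T$ is $\gamma/\sqrt\alpha$-Lipschitz. It fixes $Q^\pi$ under realizability, which proves safety for $\gamma<\sqrt\alpha$.

For the converse, use Ladder. Its stationary law is $\mu(i)=(1-\alpha)\alpha^i$ for $i<K$ and $\mu(K)=\alpha^K$. Let $f^\uparrow(i):=f(\min(i+1,K))$, and take $Q=a-bf$ with $\gamma b(\alpha^{-1/2}-1)\ge1$. The target is at least $\gamma(a-b)$ after a move to $0$, and at most $\gamma(a-b)$ otherwise. This constant is therefore a conditional $\alpha$-quantile at every state, and
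$$\mathcal T^\pi Q=\tfrac12+\gamma a-\gamma bf^\uparrow.$$
Thus $\Pi\mathcal T^\pi$ multiplies $b$ by $\gamma\,\mathrm{Cov}(f,f^\uparrow)/\mathrm{Var}(f)$. The means of $f$ and $f^\uparrow$ are bounded in $K$, while
$$\mathbb E[f^2]=(1-\alpha)K+1,\qquad\mathbb E[ff^\uparrow]=(1-\alpha)K/\sqrt\alpha+1.$$
The multiplier tends to $\gamma/\sqrt\alpha$. If this exceeds one, Eq. 4 diverges for large $K$.

**Part 2.** Now $TQ=\mathbb E[Z(q_Q,\tilde y_Q)\mid\tilde x]$. Let $\Delta_k:=Q_k-Q^\pi$ and $m_k:=\max_x\Delta_k^+(x)$. By Eq. 2,
$$TQ_k\le\mathcal T^\pi Q_k\le Q^\pi+\gamma m_k,$$
so $m_k\to0$. Let $q^\circ\in\mathcal G$ attain $\delta:=\min_{q\in\mathcal G}\mathbb E|q-q^\pi|$. Optimality of $q_{Q_k}$, the properties of $Z$, and stationarity give
$$\mathbb E[TQ_k]\ge\mathbb E[Z(q^\circ,\tilde y_{Q_k})]\ge\mathbb E[Q^\pi]-\frac\delta\alpha-\frac\gamma\alpha\mathbb E[\Delta_k^-].$$
Combining the two displays,
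$$\mathbb E[\Delta_{k+1}^-]\le\Big(1-\tau+\frac{\tau\gamma}\alpha\Big)\mathbb E[\Delta_k^-]+\tau\Big(\frac\delta\alpha+\gamma m_k\Big).$$
For $\gamma<\alpha$, this proves the stated bound, and hence safety.

For $\gamma>\alpha$, use Trap with $\epsilon<\kappa$ and $\gamma(1-\epsilon-\epsilon^2)>\alpha$. Let $Q(0)=a$ and $Q(1)=a-b$ with $b>0$. Since $\mu(1)<\kappa$, the fitted quantile lies in $[\gamma a,\gamma a+1]$. Hence $Z(q_Q,\tilde y_Q)$ is within $1/\alpha$ of $q_Q-\frac{\gamma b}\alpha\mathbb I\{\tilde x'=1\}$, and
$$TQ(0)-TQ(1)\ge\frac\gamma\alpha(1-\epsilon-\epsilon^2)b-\frac2\alpha.$$
Eq. 4 diverges when the initial $b$ is large. ∎

### A.5 Proof of Lemma 3.4

**Part 1.** For the weight $\phi_i^\pm$, take $\ell=\pm m\phi_i$. Each nonzero feature contributes $1/m$ to the first sum in Eq. 7. The second sum equals $m\,\mathrm{diag}(\Sigma)\preceq(m/\lambda)\Sigma$.

**Part 2.** Let $\delta=\epsilon/\sqrt d$. Where $\phi(x)=0$, set all weights to zero. Elsewhere, round each coordinate of $\hat\phi:=\phi/|\phi|$ to a neighboring point of $\delta\mathbb Z$, independently and without bias. The rounded vector $\tilde u$ satisfies
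$$\mathbb E[\tilde u\mid x]=\hat\phi,\qquad|\tilde u-\hat\phi|\le\epsilon,\qquad\mathbb E[\tilde u\tilde u^\top\mid x]\preceq\hat\phi\hat\phi^\top+\tfrac{\delta^2}4I.$$
For each grid point $u$ that can occur, set
$$\omega_u(x):=|\phi(x)|\,\mathbb P(\tilde u=u\mid x),\qquad\ell_u:=\frac{u^\top\phi}{1-\epsilon}.$$
Then $\sum_u\omega_uu=\phi$. Where $\omega_u>0$, we have $|\phi|\le\ell_u\le\frac{1+\epsilon}{1-\epsilon}|\phi|$. The lower bound gives the first condition in Eq. 7. Since $\mathbb E|\phi|^2=d$, the upper bound gives
$$\sum_u\mathbb E[\omega_u\ell_u]uu^\top\preceq\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac{\epsilon^2}4\Big)I\preceq(1+3\epsilon)I.$$
The cubes of side $\delta$ centered at these grid points have disjoint interiors and lie in the ball of radius $1+3\epsilon/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
$$J\le\big(\sqrt{2\pi e}\,(1+3\epsilon/2)/\epsilon\big)^d\le(6/\epsilon)^d.\qquad∎$$

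*Remark.* Suppose $\phi$ is uniform on $\{\pm1\}^d$. Rescale any splitting so that $|u_j|=1$, and let $\tilde m:=\max_ju_j^\top\phi$. Then $d=|\phi|^2\le\tilde m\sum_j\omega_j$ and $\mathbb E[\tilde m]\le\sqrt{2\log J}$. Taking traces in Eq. 7 and applying Cauchy–Schwarz and Jensen's inequality,
$$\chi d\ge\mathbb E\Big[\Big(\sum_j\omega_j\Big)^2\Big]\ge\frac{d^2}{2\log J}.$$
Bounded overlap can therefore require exponentially many heads.

### A.6 Proof of Theorem 3.5

**First**, we dualize each head. Define the convex set
$$\Xi_j:=\big\{\tilde\xi:\ 0\le\tilde\xi\le1/\alpha,\ \ \mathbb E[\omega_jq(\tilde\xi-1)]=0\ \ \forall q\in\mathcal F\big\}.$$
The set $\{0\le\tilde\xi\le1/\alpha\}$ is convex and weakly compact in $L^2$. The function $\mathbb E[\omega_j(q+\tilde\xi(\tilde y-q))]$ is affine and weakly continuous in each of $q$ and $\tilde\xi$. Eq. 1 and the minimax theorem (Sion, 1958) give
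$$R_j(\tilde y)=\min_{\tilde\xi\in\Xi_j}\mathbb E[\omega_j\tilde\xi\tilde y].$$
Consider two targets $\tilde y_1,\tilde y_2$, and let $\tilde e:=\tilde y_1-\tilde y_2$. The difference $R_j(\tilde y_1)-R_j(\tilde y_2)$ lies between the values of $\mathbb E[\omega_j\tilde\xi\tilde e]$ at the two minimizers. Some convex combination $\tilde\xi_j\in\Xi_j$ of them therefore satisfies
$$R_j(\tilde y_1)-R_j(\tilde y_2)=\mathbb E[\omega_j\tilde\xi_j\tilde e].$$
Take $q=\ell_j$ in the definition of $\Xi_j$. Since $\omega_j\ell_j\ge0$ and $\tilde\xi_j^2\le\tilde\xi_j/\alpha$,
$$\mathbb E[\omega_j\ell_j\tilde\xi_j^2]\le\frac1\alpha\mathbb E[\omega_j\ell_j],\qquad\mathbb E[\omega_j\ell_j(\tilde\xi_j-1)^2]\le\frac{1-\alpha}\alpha\mathbb E[\omega_j\ell_j].\tag{12}$$

**Second**, we prove the Lipschitz bound. Fix $z\in\mathbb R^d$ with $z^\top\Sigma z=1$, and write $z_j:=z^\top u_j$. By Eq. 6,
$$\mathbb E\big[(z^\top\phi)(S(\tilde y_1)-S(\tilde y_2))\big]=\mathbb E\Big[\tilde e\sum_jz_j\omega_j\tilde\xi_j\Big].\tag{13}$$
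For any bounded variables $\tilde\eta_j$, pointwise Cauchy–Schwarz and Eq. 7 give
$$\Big\|\sum_jz_j\omega_j\tilde\eta_j\Big\|^2\le\sum_jz_j^2\,\mathbb E[\omega_j\ell_j\tilde\eta_j^2],\qquad\sum_jz_j^2\,\mathbb E[\omega_j\ell_j]\le\chi.\tag{14}$$
Taking $\tilde\eta_j=\tilde\xi_j$ and using Eq. 12 bounds the norm of the sum in Eq. 13 by $\sqrt{\chi/\alpha}$. Taking $\tilde\eta_j=\tilde\xi_j-1$ and using $\sum_jz_j\omega_j=z^\top\phi$ bounds it by $1+\sqrt{\chi(1-\alpha)/\alpha}$. Maximizing Eq. 13 over $z$ proves
$$\|S(\tilde y_1)-S(\tilde y_2)\|\le L\|\tilde y_1-\tilde y_2\|.$$
By stationarity, $\|\tilde y_Q-\tilde y_{Q'}\|=\gamma\|Q-Q'\|$. For $\gamma L<1$, the fitted iteration is thus a contraction with modulus $1-\tau(1-\gamma L)$.

**Third**, we bound the error. Let $\delta_j:=\mathbb E[\omega_jQ^\pi]-R_j(\tilde y^\pi)$. Eq. 2 and the candidate $q=\Pi q^\pi$ give
$$0\le\delta_j\le\tfrac1\alpha\mathbb E[\omega_j|q^\pi-\Pi q^\pi|].$$
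We also have $\mathbb E[(z^\top\phi)(\Pi Q^\pi-S(\tilde y^\pi))]=\sum_jz_j\delta_j$. Eq. 14 with $\tilde\eta_j=\mathrm{sign}(z_j)$ therefore implies
$$\|\Pi Q^\pi-S(\tilde y^\pi)\|\le\frac{\sqrt\chi}\alpha\|q^\pi-\Pi q^\pi\|.$$
Eq. 8 follows from
$$\|Q_\infty-Q^\pi\|\le\gamma L\|Q_\infty-Q^\pi\|+\|S(\tilde y^\pi)-\Pi Q^\pi\|+\|\Pi Q^\pi-Q^\pi\|.$$
This proves part 1.

For part 2, choose an orthonormal basis and apply Lemma 3.4(2). The stated $\epsilon$ satisfies $1+3\epsilon<\alpha/\gamma^2$.

For part 3, use Ladder and the start from Appendix A.4. Along that trajectory, a constant function is a conditional quantile at every state, and it belongs to $\mathcal F$. Hence $R_j(\tilde y_Q)=\mathbb E[\omega_j\mathcal T^\pi Q]$ for every weight $\omega_j$. Every splitting then gives $S(\tilde y_Q)=\Pi\mathcal T^\pi Q$, and this iteration was shown to diverge. ∎

### A.7 Proof of Proposition 3.6

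Condition on $Q_k$ and put $B:=1+\|Q_k\|$, so that $\|\tilde y_{Q_k}\|_\infty\le CB$. Fix $j$ and abbreviate $R_j=R_j(\tilde y_{Q_k})$. By Lemma A.1, the maximum defining $R_j$ is attained at some $v^*$ with $|v^*|\le CB$.

The update of $v_j$ is supergradient ascent, with step $\alpha\zeta$, on the concave functions $v\mapsto\omega_j(x)Z(\phi(x)^\top v,y)$. Their supergradients are bounded by $C$. Let $R_j^*$ be the sample average of these functions at $v^*$. Telescoping $|v_j-v^*|^2$, as in Zinkevich (2003), gives the pathwise bound
$$R_j^*-\hat R_j\le\frac{|v^*|^2}{2\alpha\zeta N}+C\zeta\le\frac{CB}{\sqrt N}.$$
The independent terms in $R_j^*$ have mean $R_j$ and are bounded by $CB$. Thus $\mathbb E|R_j^*-R_j|\le CB/\sqrt N$, and so $\mathbb E[(R_j-\hat R_j)^+]\le CB/\sqrt N$.

Each sample enters $\hat R_j$ before it is used to update $v_j$, so $\mathbb E[\hat R_j]\le R_j$. Consequently,
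$$\mathbb E|\hat R_j-R_j|=\mathbb E[\hat R_j-R_j]+2\mathbb E[(R_j-\hat R_j)^+]\le CB/\sqrt N.$$
Summing over $j$ and using Theorem 3.5,
$$\mathbb E\big[\|Q_{k+1}-Q_\infty\|\,\big|\,Q_k\big]\le\Big(\gamma L+\frac C{\sqrt N}\Big)\|Q_k-Q_\infty\|+\frac{C(1+\|Q_\infty\|)}{\sqrt N}.$$
Iterating this inequality completes the proof. ∎
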